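# A critical discount rate for the Cauchy formula and smoothness of the Bellman function in smooth infinite-horizon problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study control problems on the half-line with discount rate $\rho>0$ and payoff tails $O(e^{-\rho T})$. The data have bounded state derivatives of every order near the optimal trajectory. Let $\chi_j$ be the Lyapunov exponent of the $j$-th variation along this trajectory. We prove that $\varkappa=\max\{0,\sup_j\chi_j/j\}$ equals the exponential rate at which neighbouring trajectories leave a thin tube around it.

If $\rho>\varkappa$, the maximum principle holds in normal form, with the adjoint variable given by the Aseev–Kryazhimskii Cauchy formula. This inequality can be tested on finitely many variations, and it holds for all $\rho>0$ if the trajectory is Lyapunov stable. The threshold is exact for every system in the following sense: if $\rho<\varkappa$, then for some integrand the Cauchy integral converges but the payoff has no gradient.

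We also consider families of normal optimal extremals, assuming a smooth Hamiltonian and an exponential dichotomy. If such a family spreads at rate $\varkappa^*$, the Bellman function has a Taylor expansion of every order below $\rho/\varkappa^*$. If the family is Lyapunov stable, then for each $n$ the Bellman function is $C^n$ near the initial state.

## Introduction

On an infinite horizon the relations of the maximum principle [1, 2] lack a boundary condition for the adjoint variable. Aseev and Kryazhimskii [3] supplied one for problems with a dominating discount: the adjoint variable is an explicit improper integral of Cauchy type. Khlopin [4] connected this formula with stability and derived it from continuous dependence of that integral on the initial state. Later versions [5, 6, 7] also impose hypotheses on gradients or difference quotients along neighbouring trajectories of the nonlinear system.

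Here we ask which discount rates a given system actually requires, and whether this can be read from the optimal trajectory alone. The Lyapunov exponents of the linearization are not enough, since nonlinear terms can reverse the behaviour that they predict [9]. For smooth systems the answer involves the variations of all orders. It resembles the Cauchy–Hadamard formula:
$$
\varkappa=\max\Big\{0,\ \sup_{j\ge1}\frac{\chi_j}{j}\Big\}.
$$
Theorem 1 identifies this number with a spreading rate whose definition contains no derivatives. Theorem 2 shows that it is the threshold above which the Cauchy integral is the gradient of the payoff for every admissible integrand, and hence solves the maximum principle. Lyapunov regularity is not assumed. The borderline case $\rho=\varkappa$ is not treated.

The main estimate also applies to boundary value problems, and it needs no prior continuity in the parameter. In Theorem 3 we apply it to the Hamiltonian system. Under a dichotomy condition, a bound on the spreading of optimal extremals then gives smoothness of the Bellman function, without the spectral gap conditions of invariant manifold theory.

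## 1. Definitions and notation

Put $\mathbf T=[0,\infty)$, and let $\mathbf D$ be the closed unit ball of $\mathbb R^m$. We write $\partial^j$ for the $j$-th derivative in the space variable. The letters $c,C$ denote positive constants that may change from line to line.

Call a function of $(t,y)$ *uniformly smooth* if, for some $R>0$, it is defined for $t\in\mathbf T$ and $|y|\le R$, is measurable in $t$ and $C^\infty$ in $y$, and is bounded there together with each of its $y$-derivatives.

Consider the problem
$$
\dot x=f(t,x,u),\qquad x(0)=\xi\in\mathbb R^m,\qquad u\in U(t),\tag{1.1}
$$
$$
\int_0^\infty e^{-\rho t}g(t,x,u)\,dt\to\max,\qquad \rho>0,\tag{1.2}
$$
over measurable controls. Its value $V(\xi)$ is the Bellman function. The following three conditions are assumed throughout.

**Condition (u).** The map $U$ is measurable and bounded on bounded intervals. Its values are nonempty compact subsets of a Euclidean space.

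**Condition (f).** The functions $f,g,f_x,g_x$ are measurable in $t$ and continuous in $(x,u)$. They have locally integrable majorants on bounded sets of $(x,u)$. All solutions of (1.1) extend to $\mathbf T$.

**Condition (g).** There is $K$ such that every process with $\xi\in\mathbf D$ satisfies
$$
\int_T^\infty e^{-\rho t}|g(t,x,u)|\,dt\le Ke^{-\rho T}\qquad\text{for all }T\in\mathbf T.
$$

Let $H=\psi f+\lambda e^{-\rho t}g$. A *multiplier* of a process $(x,u)$ is a nonzero pair $(\lambda,\psi)$ with $\lambda\ge0$ such that, almost everywhere,
$$
-\dot\psi=H_x(t,x,u,\lambda,\psi),\tag{1.3}
$$
$$
H(t,x,u,\lambda,\psi)=\max_{v\in U(t)}H(t,x,v,\lambda,\psi).\tag{1.4}
$$
A multiplier is *normal* if $\lambda>0$.

Fix a process $(x^0,u^0)$ that is optimal for $\xi=0$. Fix also a map $\bar u(t,y)\in U(t)$, $|y|\le R$, measurable in $t$ and continuous in $y$, with $\bar u(t,0)=u^0(t)$. The basic choice is $\bar u(t,y)=u^0(t)$, which leads to the formula of [3, 4]. Other choices allow a stabilizing feedback to be used. Put
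$$
\begin{aligned}
F(t,y)&=f\big(t,x^0(t)+y,\bar u(t,y)\big)-f\big(t,x^0(t),u^0(t)\big),\\
G(t,y)&=g\big(t,x^0(t)+y,\bar u(t,y)\big)-g\big(t,x^0(t),u^0(t)\big).
\end{aligned}
$$

**Condition (∂).** The functions $F$ and $G$ are uniformly smooth.

With $\bar u=u^0$, this holds for every bounded process of an autonomous problem whose data have $x$-derivatives of all orders, continuous in $(x,u)$.

Let $\varphi_t(\xi)$ be the solution of
$$
\dot y=F(t,y),\qquad y(0)=\xi,\tag{1.5}
$$
considered while $|y|<R$. The *variations* and their exponents are
$$
A_j(t)=\partial^j\varphi_t(0),\qquad \chi_j=\limsup_{t\to\infty}\frac1t\ln\|A_j(t)\|,
$$
where $\ln0=-\infty$. Write $A=A_1$ and $a(t)=F_y(t,0)$. The variations are found successively from linear equations:
$$
\dot A=aA,\quad A(0)=1;\qquad \dot A_2=aA_2+F_{yy}(t,0)[A,A],\quad A_2(0)=0;\qquad\dots
$$
Fix $\Lambda>0$ and $M$ such that
$$
\|A(t)A^{-1}(\tau)\|\le Me^{\Lambda(t-\tau)}\qquad(t\ge\tau\ge0).\tag{1.6}
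$$
Such numbers exist because $a$ is bounded.

Finally, let $w_\xi(\cdot)$ be any family of functions, indexed by $\xi$ near $0$, with $w_0=0$. For $\theta\ge0$ consider the following property: for every $\varepsilon>0$ there is $c>0$ such that, for all $T\in\mathbf T$,
$$
|\xi|\le ce^{-\theta T}\quad\Longrightarrow\quad w_\xi\text{ is defined and }|w_\xi|\le\varepsilon\text{ on }[0,T].\tag{1.7}
$$
The *spreading rate* of the family is the infimum of such $\theta$, or $+\infty$ if there are none. The family is *Lyapunov stable* if $\theta=0$ has this property.

We denote by $\varkappa$ the spreading rate of $\varphi_t(\xi)$. It is finite by Gronwall's inequality. For a fixed process and a fixed $\bar u$, it depends on neither $g$ nor $\rho$.

## 2. Families of solutions that remain small

Fix an integer $r\ge2$. For vector functions on $\mathbf D$ put $\|v\|_{C^r}=\max_{j\le r}\|\partial^jv\|_\infty$. We use the interpolation inequality [10]
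$$
\|\partial^jv\|_\infty\le C\|v\|_\infty^{1-j/r}\|v\|_{C^r}^{j/r}\qquad(0\le j\le r).\tag{2.1}
$$
For a bounded, possibly discontinuous, function $v$ on $\mathbf D$ and for $s\in(0,1]$, put
$$
\|v\|_s=\inf\big\{\|v-\tilde v\|_\infty+s\|\tilde v\|_{C^r}:\ \tilde v\in C^r(\mathbf D)\big\}.
$$
This is Peetre's $K$-functional [11]. It is a norm, and $s\|v\|_\infty\le\|v\|_s\le\|v\|_\infty$.

Consider an equation in a Euclidean space,
$$
\dot w=B(t)w+N(t,w).\tag{2.2}
$$
Here $B$ is bounded and measurable, $N$ is uniformly smooth, $N(t,0)=0$ and $N_w(t,0)=0$. The first step transfers Moser's composition estimate [12] to the norms $\|\cdot\|_s$.

**Lemma 1.** *There is $C_r$ such that, whenever $\|v\|_\infty\le\varepsilon\le\min\{1,R/3\}$,*
$$
\|N(t,v(\cdot))\|_s\le C_r\varepsilon\|v\|_s\qquad\text{for all }t\in\mathbf T,\ s\in(0,1].
$$

*Proof.* Choose $\tilde v$ with $\|v-\tilde v\|_\infty+s\|\tilde v\|_{C^r}\le2\|v\|_s$. Then $\|\tilde v\|_\infty\le3\varepsilon$. On the ball of radius $3\varepsilon$ we have $\|N_w\|\le C\varepsilon$, so
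$$
\|N(t,v)-N(t,\tilde v)\|_\infty\le C\varepsilon\|v-\tilde v\|_\infty.
$$
It remains to show that $\|N(t,\tilde v)\|_{C^r}\le C\varepsilon\|\tilde v\|_{C^r}$.

The derivative of order zero clearly satisfies this bound. A derivative of order $n$, $1\le n\le r$, is a sum of terms
$$
\partial^kN(t,\tilde v)[\partial^{j_1}\tilde v,\dots,\partial^{j_k}\tilde v],\qquad j_i\ge1,\quad j_1+\dots+j_k=n.
$$
For $k=1$ we use $\|N_w\|\le C\varepsilon$. For $k\ge2$, inequality (2.1) bounds the term by
$$
C\|\tilde v\|_\infty^{k-n/r}\|\tilde v\|_{C^r}^{n/r}\le C\|\tilde v\|_\infty^{k-1}\|\tilde v\|_{C^r}\le C\varepsilon\|\tilde v\|_{C^r}.\qquad\Box
$$

Let $W(t,\tau)$ be the evolution operator of $\dot w=Bw$. Suppose there are projectors $P(t)=W(t,0)P(0)W(0,t)$ and numbers $\mu,\nu,M>0$ such that
$$
\begin{aligned}
\|W(t,\tau)P(\tau)\|&\le Me^{(\mu-\nu)(t-\tau)}&&(t\ge\tau),\\
\|W(t,\tau)(1-P(\tau))\|&\le Me^{(\mu+\nu)(t-\tau)}&&(t\le\tau).
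\end{aligned}\tag{2.3}
$$
The case $P=1$ is allowed.

**Proposition 1.** *Under (2.3) there are $\varepsilon_r\in(0,R)$ and $C$, independent of $T$, with the following property. Let $w_\zeta$, $\zeta\in\mathbf D$, be solutions of (2.2) on $[0,T]$, or on $\mathbf T$ if $T=\infty$. Suppose that $|w_\zeta|\le\varepsilon_r$ and that $P(0)w_\zeta(0)$ is linear in $\zeta$. Write $w(t)$ for the function $\zeta\mapsto w_\zeta(t)$, and $\dot w(t)$ for the corresponding right-hand side of (2.2). Then*
$$
\|w(t)\|_s+\|\dot w(t)\|_s\le Ce^{\mu t}\big(s+e^{-\mu T}\big)\qquad(0<s\le1).\tag{2.4}
$$
*If $P=1$ or $T=\infty$, then moreover $w(t)\in C^{r-1}(\mathbf D)$ and*
$$
\|\partial^jw(t)\|_\infty\le Ce^{j\mu t/r}\qquad(j<r).\tag{2.5}
$$

*Proof.* Let $T<\infty$. Variation of constants gives
$$
\begin{aligned}
w(t)={}&W(t,0)P(0)w(0)+W(t,T)(1-P(T))w(T)\\
&+\int_0^tW(t,\tau)P(\tau)N(\tau,w(\tau))\,d\tau-\int_t^TW(t,\tau)(1-P(\tau))N(\tau,w(\tau))\,d\tau.
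\end{aligned}
$$
The integrals exist as Bochner integrals in the space of bounded functions on $\mathbf D$. Indeed, $\tau\mapsto w(\tau)$ is Lipschitz in the supremum norm, and $\tau\mapsto N(\tau,\cdot)$ is measurable with values in a separable space of continuous functions.

Put $Z=\sup_{t\le T}e^{-\mu t}\|w(t)\|_s$, which is finite. By linearity, $\|P(0)w(0)\|_s\le sM\varepsilon_r$. Also $\|w(T)\|_s\le\varepsilon_r$. Lemma 1 and (2.3) therefore give
$$
Z\le M^2\varepsilon_rs+M\varepsilon_re^{-\mu T}+\frac{2MC_r\varepsilon_r}{\nu}Z.
$$
Choose $\varepsilon_r\le\min\{1,R/3\}$ so that the last coefficient is at most $1/2$. This proves (2.4) for $w$. Equation (2.2) and Lemma 1 then give it for $\dot w$. For $T=\infty$ we pass to the limit.

If $P=1$ or $T=\infty$, the term $e^{-\mu T}$ is absent. Letting $s\to0$, we obtain functions that converge uniformly to $w(t)$ and have $C^r$ norm at most $Ce^{\mu t}$. By (2.1) they converge in $C^{r-1}$, and their limit satisfies (2.5). $\Box$

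## 3. The spreading rate and the variational equations

We first pass from spreading to derivatives. The loss $\mu/r$ in (2.5) disappears as $r\to\infty$, like the corresponding loss in Yomdin's theorem on volume growth [13].

**Proposition 2.** *Assume (∂). For every $\theta>\varkappa$ and $n\ge1$ there are $c,C$ such that, for $|\xi|\le ce^{-\theta t}$, the solution $\varphi_t(\xi)$ is defined and*
$$
\|\partial^j\varphi_t(\xi)\|\le Ce^{j\theta t}\qquad(1\le j\le n).\tag{3.1}
$$
*If the zero solution of (1.5) is Lyapunov stable, the same holds for all $|\xi|\le c$ and $t\in\mathbf T$.*

*Proof.* Take $\theta'\in(\varkappa,\theta)$, or $\theta'=0$ in the stable case. Equation (1.5) has the form (2.2). By (1.6), it satisfies (2.3) with $P=1$, $\mu=\Lambda+1$ and $\nu=1$.

Choose $r>n$ with $\mu/r\le\theta-\theta'$. Take $c$ from (1.7) for $\theta'$ and $\varepsilon_r$. For fixed $t$ put $\delta=ce^{-\theta't}$, and apply Proposition 1 on $[0,t]$ to $w_\zeta(\tau)=\varphi_\tau(\delta\zeta)$. This gives $\delta^j\|\partial^j\varphi_t(\xi)\|\le Ce^{j\mu t/r}$ for $|\xi|\le\delta$, and (3.1) follows. $\Box$

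For the reverse direction we use an approximate solution of such high order that its error can absorb the crude bound (1.6). This device is familiar from Grenier's work on instability [14].

**Proposition 3.** *Assume (∂). Let $r\ge1$ and $\theta>\Lambda/r$, and suppose that $\chi_j<j\theta$ for $1\le j<r$. Then $\varkappa\le\theta$.*

*Proof.* Since $\chi_1\le\Lambda$, the hypothesis for $r=1$ implies that for $r=2$. So let $r\ge2$, and put
$$
Y_t(\xi)=\sum_{j=1}^{r-1}\frac1{j!}A_j(t)[\xi^j].
$$
The polynomials $\eta\mapsto Y_t(e^{-\theta t}\eta)$ have no constant term, and their coefficients are bounded uniformly in $t$. Hence, on some fixed ball $|\eta|\le c_1$, they are bounded by $C|\eta|<R$. On that ball the functions $F(t,Y_t(e^{-\theta t}\eta))$ have uniformly bounded $r$-th derivatives.

The variational equations say that $\dot Y_t$ is the Taylor polynomial of degree $r-1$ of $F(t,\varphi_t(\cdot))$. It is therefore also that of $F(t,Y_t(\cdot))$. Thus, for $|\xi|e^{\theta t}\le c_1$,
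$$
|Y_t(\xi)|\le C|\xi|e^{\theta t},\qquad \big|\dot Y_t(\xi)-F(t,Y_t(\xi))\big|\le C\big(|\xi|e^{\theta t}\big)^r.
$$

Let $K_2$ bound $\|F_{yy}\|$. It suffices to verify (1.7) for $\varepsilon<R$ so small that $\Lambda+MK_2\varepsilon<r\theta$. Let $|\xi|e^{\theta T}\le c$, where $c\le c_1$ is small enough that $|Y_t(\xi)|\le\varepsilon/4$ on $[0,T]$.

Put $\Delta(t)=\varphi_t(\xi)-Y_t(\xi)$, so that $\Delta(0)=0$. As long as $t\le T$ and $|\varphi_t(\xi)|\le\varepsilon$, we have
$$
|\dot\Delta-a\Delta|\le K_2\varepsilon|\Delta|+C|\xi|^re^{r\theta t}.
$$
By (1.6) and Gronwall's inequality,
$$
|\Delta(t)|\le C|\xi|^r\int_0^te^{(\Lambda+MK_2\varepsilon)(t-\tau)}e^{r\theta\tau}\,d\tau\le C\big(|\xi|e^{\theta t}\big)^r\le Cc^r.
$$
For small $c$ this gives $|\varphi_t(\xi)|\le\varepsilon/2$. Hence the solution does not reach the sphere $|y|=\varepsilon$ on $[0,T]$. $\Box$

**Theorem 1.** *Under condition (∂),*
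$$
\varkappa=\max\Big\{0,\ \sup_{j\ge1}\frac{\chi_j}{j}\Big\}.\tag{3.2}
$$
*For $\rho>0$, the inequality $\rho>\varkappa$ is equivalent to the finite system*
$$
\chi_j<j\rho\qquad\text{for all integers }1\le j\le\Lambda/\rho.\tag{3.3}
$$

*Proof.* Proposition 2 at $\xi=0$ gives $\chi_j\le j\varkappa$ for all $j$. Conversely, if $\theta$ exceeds the right-hand side of (3.2), Proposition 3 applies with any $r>\Lambda/\theta$. This proves (3.2) and shows that $\rho>\varkappa$ implies (3.3).

Now assume (3.3), and put $r=\lfloor\Lambda/\rho\rfloor+1$. The hypotheses of Proposition 3 are finitely many strict inequalities, and they hold at $\theta=\rho$. They therefore hold at some $\theta<\rho$, so $\varkappa<\rho$. $\Box$

## 4. The Cauchy formula for the adjoint variable

Consider the process that starts at $\xi$, uses $\bar u$ until $|x-x^0(t)|$ first reaches $R$, and uses $u^0$ afterwards. Denote its payoff by $J(\xi)$. For $\bar u=u^0$ this is simply the payoff of the control $u^0$. In all cases $J\le V$ and $J(0)=V(0)$. Put
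$$
J_T(\xi)=\int_0^Te^{-\rho t}G(t,\varphi_t(\xi))\,dt,\qquad I_j=\int_0^\infty e^{-\rho t}\,\partial_\xi^jG(t,\varphi_t(\xi))\big|_{\xi=0}\,dt.
$$
In particular, $I_1=\int_0^\infty e^{-\rho t}G_y(t,0)A(t)\,dt$ is the Cauchy integral. We use the convention $\rho/0=\infty$.

**Proposition 4.** *Assume (u), (f), (g), (∂), and let $0<\beta<\rho/\varkappa$. Then the integrals $I_j$ with $j<\beta$ converge absolutely, and*
$$
J(\xi)=J(0)+\sum_{1\le j<\beta}\frac1{j!}I_j[\xi^j]+O(|\xi|^\beta).\tag{4.1}
$$

*Proof.* Choose $\theta>\varkappa$ with $\beta\theta<\rho$, and the integer $n$ with $n<\beta\le n+1$. By Proposition 2 and the chain rule, there is $c\le1$ such that
$$
\|\partial_\xi^jG(t,\varphi_t(\xi))\|\le Ce^{j\theta t}\qquad\big(1\le j\le n+1,\ |\xi|\le ce^{-\theta t}\big).\tag{4.2}
$$
This gives the convergence of $I_1,\dots,I_n$.

For $0<|\xi|<c$ define $T$ by $|\xi|e^{\theta T}=c$. For $t\le T$, the function $G(t,\varphi_t(\xi))$ differs from its Taylor polynomial of degree $n$ by at most
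$$
C(|\xi|e^{\theta t})^{n+1}\le C(|\xi|e^{\theta t})^\beta.
$$
For $t\ge T$, that polynomial is itself bounded by $C(|\xi|e^{\theta t})^\beta$. After multiplication by $e^{-\rho t}$, both bounds integrate to $O(|\xi|^\beta)$. Finally, condition (g) gives
$$
|J(\xi)-J(0)-J_T(\xi)|\le2Ke^{-\rho T}=O(|\xi|^{\rho/\theta}).\qquad\Box
$$

The bound $\rho/\varkappa$ cannot be improved for any system.

**Proposition 5.** *Assume (u), (f), (∂), and let $\varkappa>0$. Keep $f$, $U$, $(x^0,u^0)$ and $\bar u$, and replace the integrand by*
$$
g(t,x,u)=-\exp\big(-|x-x^0(t)|^{-2}\big),
$$
*extended by zero at $x=x^0(t)$. Then (f), (g), (∂) hold, the process $(x^0,u^0)$ is optimal, and all $I_j$ vanish. Yet for every $\beta>\rho/\varkappa$,*
$$
\liminf_{\xi\to0}\frac{J(\xi)-J(0)}{|\xi|^\beta}=-\infty.
$$

*Proof.* The integrand is bounded, smooth in $x$ and nonpositive, and it vanishes to infinite order on $x^0$. This gives all the claims except the last, and also $J(0)=0$.

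Put $\theta=\rho/\beta<\varkappa$. There is $\varepsilon<R/2$ for which (1.7) fails for every $c$. Taking $c=1/k$ with $k$ large, we find $\xi_k\ne0$ and $t_k$ such that
$$
|\xi_k|\le e^{-\theta t_k}/k,\qquad|\varphi_{t_k}(\xi_k)|=\varepsilon.
$$
Since $F$ is bounded, after $t_k$ the solution stays in $\varepsilon/2\le|y|\le2\varepsilon$ for a time independent of $k$. Hence
$$
J(\xi_k)\le-ce^{-\rho t_k}\le-c\,(k|\xi_k|)^\beta.\qquad\Box
$$

**Theorem 2.** *Assume (u), (f), (g), (∂), and let $(x^0,u^0)$ be optimal.*

*1) Suppose that $\rho>\varkappa$, that is, (3.3) holds. Then the integral in*
$$
\psi^0(t)=\int_t^\infty e^{-\rho\tau}G_y(\tau,0)A(\tau)\,d\tau\;A^{-1}(t)\tag{4.3}
$$
*converges absolutely, and $(1,\psi^0)$ is a multiplier. Up to a positive factor, it is the only multiplier satisfying*
$$
\lim_{t\to\infty}\psi(t)A(t)=0.\tag{4.4}
$$
*Moreover, $\psi^0(0)$ is the Fréchet derivative of $J$ at $0$, and hence a Fréchet subgradient of $V$ at $0$.*

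*2) Suppose that $\rho<\varkappa$. Then there is an integrand satisfying the same conditions for which the same process is optimal and (4.3) converges absolutely, but $J$ has no Fréchet subgradient at $0$.*

*Proof.* Part 2 is Proposition 5 with $\beta=1$.

For part 1, Proposition 4 with $1<\beta<\min\{2,\rho/\varkappa\}$ shows that $J$ is differentiable at $0$ with derivative $I_1=\psi^0(0)$. We pass from this to the maximum condition by needle variations, following Aseev and Veliov [5].

Fix $\tau>0$. Every small $y$ has the form $\varphi_\tau(\xi)$ with $\xi=A^{-1}(\tau)y+o(|y|)$. Start from $x^0(\tau)+y$ and follow the rule that defines $J$. The payoff on $[\tau,\infty)$ then exceeds that of $(x^0,u^0)$ by
$$
J(\xi)-J(0)-J_\tau(\xi)=\psi^0(\tau)y+o(|y|).\tag{4.5}
$$

Let $v$ be an admissible control. Use $u^0$ on $[0,\tau-d)$, then $v$ on $[\tau-d,\tau)$, and then the rule above. At Lebesgue points, hence for almost every $\tau$, the displacement at time $\tau$ is
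$$
y=d\,\big[f(\tau,x^0,v)-f(\tau,x^0,u^0)\big]+o(d).
$$
The payoff on $[0,\tau]$ changes by
$$
d\,e^{-\rho\tau}\big[g(\tau,x^0,v)-g(\tau,x^0,u^0)\big]+o(d).
$$
Optimality and (4.5) give
$$
H(\tau,x^0,v,1,\psi^0)\le H(\tau,x^0,u^0,1,\psi^0).
$$
By (u) there are countably many admissible controls whose values are dense in $U(t)$ (a Castaing representation). Applying the inequality to each of them proves (1.4).

Now let $(\lambda,\psi)$ be any pair satisfying (1.4) at time $t$. Suppressing $t,\lambda,\psi$ in $H$, we have
$$
\begin{aligned}
\psi F(t,y)+\lambda e^{-\rho t}G(t,y)&\le H\big(x^0+y,\bar u(t,y)\big)-H\big(x^0,\bar u(t,y)\big)\\
&=H_x(x^0,u^0)\,y+o(|y|).
\end{aligned}
$$
The left-hand side vanishes and is differentiable at $y=0$. Its derivative is therefore $H_x(x^0,u^0)$. So, in the presence of (1.4), equation (1.3) is equivalent to
$$
\frac d{dt}(\psi A)=-\lambda e^{-\rho t}G_y(t,0)A.
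$$
The pair $(1,\psi^0)$ satisfies this equation and (4.4). Any multiplier satisfying (4.4) has $\psi=\lambda\psi^0$, and nontriviality forces $\lambda>0$. $\Box$

**Corollary 1.** *Under the conditions of Theorem 2, let the zero solution of (1.5) be Lyapunov stable. Then part 1 applies for every $\rho>0$. Moreover, for each $n$, $J_T\to J-J(0)$ in $C^n$ on some neighbourhood of $0$.*

*Proof.* Here $\varkappa=0$. Take $0<\theta<\rho/n$. By Proposition 2, estimate (4.2) holds on a ball independent of $t$. It gives integrable majorants for the derivatives of orders up to $n$. $\Box$

For $\bar u=u^0$, the corollary shows that the hypothesis used in [4, §5], namely $\sup_T|\partial J_T(\xi)-\partial J_T(0)|\to0$ as $\xi\to0$, follows from stability of the state alone. The same is true of the existence of the limit of gradients required in [7, Corollary 4.7].

The results of [5, 6, 7] need less smoothness than ours and also cover overtaking optimality. The hypothesis in [5] is an integrable bound, linear in $|\xi|$, on the increments of the integrand. The one in [6] allows differentiation to be interchanged with the limit in $T$. Theorems 1 and 2 determine, from the optimal trajectory alone, the discount rates for which such differentiation is valid for all integrands. Exponents of the first approximation were used for related purposes in [3, 15]. When $\rho>\Lambda$, the list (3.3) is empty and we recover a dominating discount condition.

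Part 2 of Theorem 2 concerns differentiability of the payoff. We do not claim that (4.3) violates (1.4) for every system with $\rho<\varkappa$. The next example shows that it can, and that normality can be lost altogether.

**Example 1.** Fix $j\ge2$, $\Lambda>0$ and $0<\rho<\Lambda/j$. Choose $b>2$ so large that
$$
\gamma=j\rho/\Lambda'<1,\qquad\text{where }\Lambda'=\Lambda(1-2/b).
$$
For $i=2,3$ and $t\ge1$, put $a_i(t)=-\Lambda b^2$ on the intervals $[b^k,2b^k)$ with $k\ge0$ and $k\equiv i\pmod2$. Put $a_i(t)=\Lambda$ elsewhere. Let $U=[0,1]$ and $x(0)=0\in\mathbb R^3$. For a constant $c_0>0$ define
$$
\begin{aligned}
t<1:&\quad \dot x_1=u,\quad \dot x_2=\dot x_3=0,&&g=c_0e^{\rho t}u^\gamma;\\
t\ge1:&\quad \dot x_1=0,\quad \dot x_i=a_i(t)x_i+x_1^j\ \ (i=2,3),&&g=-\frac{x_2^2+x_3^2}{1+x_2^2+x_3^2}.
\end{aligned}
$$
Take $\bar u=u^0=0$ and $x^0=0$. Conditions (u), (f), (g), (∂) and (1.6) hold.

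For $k\equiv i$ and $t\in[b^k,b^{k+2}]$ we have $\int_{b^k}^ta_i\le0$. Hence $A$ is bounded and $\chi_1=0$. All variations except $A_1$ and $A_j$ vanish, and $\chi_j\le\Lambda$. By Theorem 1, $\varkappa\le\Lambda/j$.

Consider any control with $\delta=\int_0^1u\,dt>0$. For $t\in[b^{k+1},b^{k+2})$, the component with $i\equiv k$ has $a_i=\Lambda$ on $[2b^k,t]$. Thus
$$
\max\{x_2(t),x_3(t)\}\ge\delta^j\,\frac{e^{\Lambda't}-1}{\Lambda}\qquad(t\ge b).
$$
Consequently $g\le-1/2$ for all $t\ge(j/\Lambda')\ln(1/\delta)+C$. The payoff on $[1,\infty)$ is therefore at most $-c_1\delta^\gamma$, with $c_1>0$ independent of $u$ and $c_0$. By Jensen's inequality, the payoff on $[0,1]$ is at most $c_0\delta^\gamma$. So $u^0=0$ is optimal when $c_0<c_1$.

On $[0,1)$, condition (1.4) reads $\psi_1u+\lambda c_0u^\gamma\le0$ for all $u\in[0,1]$. Since $\gamma<1$, this forces $\lambda=0$. The Cauchy integral vanishes identically, but there is no normal multiplier.

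In this example only the $j$-th inequality of (3.3) fails. So none of the inequalities with $2\le j<\Lambda/\rho$ can be omitted. Also, $\rho/\varkappa\ge j\rho/\Lambda$ can be made arbitrarily close to $1$.

## 5. Smoothness of the Bellman function

We now let the control be optimal for each initial state. Its dependence on $\xi$ is not known to be smooth, or even continuous. Condition (∂) is not used in this section. Put
$$
h(t,x,p)=\max_{u\in U(t)}\big(pf(t,x,u)+g(t,x,u)\big).
$$

**Condition (e).** For each $\xi$ near $0$, an optimal process $(x_\xi,u_\xi)$ is chosen, together with a multiplier $(1,e^{-\rho t}p_\xi)$. The function $p_0$ is bounded.

Write $z_\xi=(x_\xi,p_\xi)$ and $w_\xi=(y_\xi,q_\xi)=z_\xi-z_0$. Let $\varkappa^*$ be the spreading rate of the family $w_\xi$.

**Condition (h).** For some $R>0$ and all $t$, the function $h(t,\cdot)$ is $C^\infty$ on the ball of radius $R$ about $z_0(t)$. The function
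$$
\tilde h(t,w)=h(t,z_0(t)+w)-h(t,z_0(t))-h_z(t,z_0(t))\,w
$$
is uniformly smooth.

By (1.4), $h$ majorizes $pf+g$ at $u=u_\xi(t)$ and agrees with it at $z_\xi(t)$. Their gradients therefore agree there, as long as $|w_\xi|<R$. Hence $\dot x_\xi=h_p$ and $\dot p_\xi=\rho p_\xi-h_x$, so $w_\xi$ solves
$$
\dot y=\tilde h_q(t,w),\qquad\dot q=\rho q-\tilde h_y(t,w).\tag{5.1}
$$
This equation has the form (2.2).

**Condition (d).** The linear part of (5.1) satisfies (2.3) with $\mu=\rho/2$, some $\nu>0$, and $\ker P(0)=\{y=0\}$.

This is the usual saddle-point property. The classical argument with a quadratic form (see [16]) gives a sufficient condition for it.

**Proposition 6.** *Assume (h). If $h_{pp}\ge\gamma$ and $h_{xx}\le-\gamma$ along $z_0$ for some $\gamma>0$, then (d) holds.*

*Proof.* For a solution $w=(y,q)$ of the linearized system, put $v=e^{-\rho t/2}w$ and $E=e^{-\rho t}qy$. Then
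$$
\dot E=e^{-\rho t}\big(h_{pp}[q,q]-h_{xx}[y,y]\big)\ge\gamma|v|^2\ge2\gamma|E|.
$$
Solutions with $q(T)=0$ have $E\le0$ on $[0,T]$. A limit point of these $m$-dimensional spaces as $T\to\infty$ is a space $L_-$ on which $E\le0$ for all time. On the $m$-dimensional space $L_+=\{y(0)=0\}$ we have $E\ge0$.

Integrate $\dot E\ge\gamma|v|^2$ over $[t,t+1]$ for $L_-$, and over $[t-1,t]$ for $L_+$. Since the coefficients are bounded, this gives $|E|\ge c|v|^2$ on both spaces for $t\ge1$. Thus $v$ decays uniformly exponentially on $L_-$ and grows uniformly exponentially on $L_+$. The angle between the two spaces is bounded below, because $E$ is uniformly negative on one and uniformly positive on the other. The projector onto $L_-$ along $L_+$ satisfies (d). $\Box$

For example, let $\dot x=u$, and let $g$ be uniformly strongly concave in $(x,u)$, with bounded derivatives of every order near $(x_0,u_0)$. If $u_0(t)$ stays at a fixed distance from the boundary of $U(t)$, then (h) follows from the implicit function theorem. Condition (d) follows from Proposition 6, since $h_{pp}=-g_{uu}^{-1}$ and $h_{xx}=g_{xx}-g_{xu}g_{uu}^{-1}g_{ux}$.

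**Theorem 3.** *Assume (u), (f), (g), (e), (h), (d).*

*1) For every $0<\beta<\rho/\varkappa^*$ there is a polynomial $Q$ such that*
$$
V(\xi)=Q(\xi)+O(|\xi|^\beta)\qquad(\xi\to0).
$$

*2) If the family $w_\xi$ is Lyapunov stable, then for each $n$ there is a neighbourhood of $0$ on which $V$ and all the maps $\xi\mapsto z_\xi(t)$, $t\in\mathbf T$, are of class $C^n$.*

*Proof.* For a path $w=(y,q)$ put
$$
S_T[w]=\int_0^Te^{-\rho t}\big(\tilde h(t,w)-q\dot y\big)\,dt.
$$
Along each chosen process, $g=h-p\dot x$. Using the equations for $z_0$, we find that while $|w_\xi|<R$,
$$
e^{-\rho t}\big[g(t,x_\xi,u_\xi)-g(t,x_0,u_0)\big]=e^{-\rho t}\big[\tilde h(t,w_\xi)-q_\xi\dot y_\xi\big]-\frac d{dt}\big(e^{-\rho t}p_0y_\xi\big).
$$
Suppose that $\xi\in\mathbf D$ and $|w_\xi|<R$ on $[0,T]$. By (g) and the boundedness of $p_0$,
$$
\big|V(\xi)-V(0)-p_0(0)\xi-S_T[w_\xi]\big|\le Ce^{-\rho T}.\tag{5.2}
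$$
By (d), the vector $P(0)w_\xi(0)=P(0)(\xi,0)$ is linear in $\xi$. So Proposition 1 applies to the family $w_\xi$.

*Part 2.* Take $n\ge1$ and $r=n+1$. By stability, $|w_\xi|\le\varepsilon_r$ on $\mathbf T$ for all $\xi$ in some ball. Proposition 1 with $T=\infty$ shows that $w_\xi(t)$ is $C^n$ in $\xi$ on this ball, with
$$
\|\partial^jw_\xi(t)\|\le Ce^{j\rho t/(2r)}\qquad(j\le n).
$$
The derivatives up to order $n$ of $(\tilde h-q\tilde h_q)(t,w_\xi(t))$ are therefore $O(e^{\rho t/2})$. We may let $T\to\infty$ in (5.2) and differentiate $n$ times under the integral sign.

*Part 1.* Choose $\theta>\varkappa^*$, $\eta>0$ and a noninteger $\beta'$ such that
$$
\beta<\beta'<\frac{\rho}{\theta+2\eta}.
$$
Choose $r\ge2$ with $r\eta\ge\rho$. Below, all constants are independent of $T$.

Fix a finite set of nodes in $\mathbf D$ on which interpolation by polynomials of degree less than $r$ is uniquely solvable. For $\sigma\in(0,1]$, let $\Pi$ be the interpolation projector for these nodes multiplied by $\sigma$. Its norm $C_\Pi\ge1$ on bounded functions on $\sigma\mathbf D$ does not depend on $\sigma$.

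On $\sigma\mathbf D$, a function $v$ differs from the Taylor polynomial of degree $r-1$ of any $\tilde v\in C^r$ by at most $\|v-\tilde v\|_\infty+\sigma^r\|\tilde v\|_{C^r}$. Since $\Pi$ fixes that polynomial,
$$
\sup_{\sigma\mathbf D}|v-\Pi v|\le(1+C_\Pi)\|v\|_{\sigma^r}.\tag{5.3}
$$

Take $\varepsilon\le\varepsilon_r$ with $C_\Pi\varepsilon<R$, and take $c\le1$ from (1.7) for $\theta$ and $\varepsilon$. For $T\ge0$ put
$$
\delta=ce^{-\theta T},\qquad\sigma=e^{-\eta T}.
$$
Let $w(t)$ denote the function $\zeta\mapsto w_{\delta\zeta}(t)$. Put $\hat w(t)=\Pi w(t)$ and $\Delta=\hat w-w=(\Delta y,\Delta q)$.

The operator $\Pi$ commutes with differentiation in $t$. It also fixes linear functions, so $\Delta y(0)=0$. Since $\sigma^r\le e^{-\rho T}$, estimates (2.4) and (5.3) give
$$
|\Delta(t)|+|\dot\Delta(t)|\le Ce^{-\rho(T-t)/2}\qquad(\zeta\in\sigma\mathbf D,\ t\le T).
$$

By (5.1), the first variation of $S_T$ at $w$ in the direction $\Delta$ is
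$$
-\big[e^{-\rho t}q\,\Delta y\big]_0^T=O(e^{-\rho T}).
$$
The remainder is at most $C\int_0^Te^{-\rho t}\big(|\Delta|^2+|\Delta||\dot\Delta|\big)\,dt$. Hence, on $\sigma\mathbf D$,
$$
\big|S_T[\hat w]-S_T[w]\big|\le C(1+T)e^{-\rho T}.\tag{5.4}
$$

Both $\hat w(t)$ and its time derivative are polynomials in $\zeta$ of degree less than $r$. They are uniformly bounded on $\sigma\mathbf D$, and $|\hat w|<R$ there. Their $j$-th derivatives on this ball are therefore $O(\sigma^{-j})$. It follows that the $r$-th derivative of $\zeta\mapsto S_T[\hat w]$ is $O(\sigma^{-r})$. On the smaller ball $\sigma^2\mathbf D$, this function differs from its Taylor polynomial of degree $r-1$ by $O(\sigma^r)=O(e^{-\rho T})$.

Combine this with (5.2) and (5.4), and put $d_T=\delta\sigma^2=ce^{-(\theta+2\eta)T}$. We obtain polynomials $Q_T$ of degree less than $r$ such that
$$
|V(\xi)-Q_T(\xi)|\le C(1+T)e^{-\rho T}\le Cd_T^{\beta'}\qquad(|\xi|\le d_T).\tag{5.5}
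$$

We finish with Campanato's telescoping argument [17]. For integers $k$, the polynomial $Q_{k+1}-Q_k$ is $O(d_k^{\beta'})$ on the ball of radius $d_{k+1}$. Its homogeneous part of degree $j$ therefore has norm $O(d_k^{\beta'-j})$.

For $j<\beta'$, the parts of $Q_k$ of degree $j$ converge, with error $O(d_k^{\beta'-j})$. For $j>\beta'$, these parts are themselves $O(d_k^{\beta'-j})$. Let $Q$ be the sum of the limits over $j<\beta'$. Then $|Q_k-Q|\le Cd_k^{\beta'}$ on the ball of radius $d_k$. Choosing $k$ with $d_{k+1}<|\xi|\le d_k$ in (5.5), we get $V(\xi)=Q(\xi)+O(|\xi|^{\beta'})$. $\Box$

For strongly concave problems in discrete time, Santos [18] proved that the value function is $C^2$ and the optimal policy is $C^1$. Araujo [19] showed that the policy need not be twice differentiable.

The usual route to higher smoothness is invariant manifold theory [20]. It gives $V\in C^n$ under the gap condition $n\Lambda_s<\rho$, where $\Lambda_s$ bounds the growth rate of the slow linear solutions on all time intervals. Condition (d) gives only $\Lambda_s<\rho/2$. Lyapunov stability does not improve this bound, because long intervals of expansion may each be preceded by stronger contraction. Theorem 3 replaces $\Lambda_s$ by the spreading rate.

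The last example shows that the exponent in Theorem 3 is sharp and that condition (d) cannot be dropped.

**Example 2.** a) Let $m=1$, let $U$ be a single point, and let $f=\alpha x$ with $0<\alpha<\rho/2$. Let $g=g(x)\le0$ be smooth and nonzero, with compact support in $(0,\infty)$. Near $0$,
$$
V(\xi)=-c\,\max\{\xi,0\}^{\rho/\alpha}.
$$
Take $p_\xi=V'(x_\xi)$. The linear part of (5.1) is $\dot y=\alpha y$, $\dot q=(\rho-\alpha)q$. All the conditions of Theorem 3 hold, with $\varkappa^*=\alpha$. There is no expansion of order greater than $\rho/\varkappa^*$.

b) Let $m=1$ and $U=[-1,1]$. For $t<1$ put $f=u$ and $g=-e^{\rho t}u^2/2$. For $t\ge1$ put $f=0$ and $g=\rho e^\rho(x^2/2-x^4/4)$. For small $\xi$, the optimal process moves at constant speed to $\xi^{1/3}$, and
$$
p_\xi(t)=e^{\rho\min\{t,1\}}\big(\xi^{1/3}-\xi\big).
$$
The family $w_\xi$ is Lyapunov stable, and all the conditions except (d) hold. However,
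$$
V(\xi)=\tfrac34|\xi|^{4/3}-\tfrac12\xi^2.
$$

## References

1. L. S. Pontryagin, V. G. Boltyanskii, R. V. Gamkrelidze, E. F. Mishchenko. *The Mathematical Theory of Optimal Processes.* Interscience, 1962.
2. H. Halkin. Necessary conditions for optimal control problems with infinite horizons. *Econometrica* 42 (1974).
3. S. M. Aseev, A. V. Kryazhimskii. The Pontryagin maximum principle and optimal economic growth problems. *Proc. Steklov Inst. Math.* 257 (2007).
4. D. V. Khlopin. The transversality conditions for infinite-horizon optimal control problem with a free right endpoint and the stability of the adjoint variable (in Russian). arXiv:1105.3040.
5. S. M. Aseev, V. M. Veliov. Another view of the maximum principle for infinite-horizon optimal control problems in economics. *Russian Math. Surveys* 74 (2019).
6. A. O. Belyakov. Necessary conditions for infinite horizon optimal control problems revisited. arXiv:1512.01206.
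7. D. V. Khlopin. Necessary conditions in infinite-horizon control problem that need no asymptotic assumptions. arXiv:1910.12092.
8. G. A. Leonov, N. V. Kuznetsov. Time-varying linearization and the Perron effects. *Internat. J. Bifur. Chaos* 17 (2007). (A survey of the phenomenon found in [9].)
9. O. Perron. Die Stabilitätsfrage bei Differentialgleichungen. *Math. Z.* 32 (1930).
10. L. Nirenberg. On elliptic partial differential equations. *Ann. Scuola Norm. Sup. Pisa* 13 (1959).
11. J. Bergh, J. Löfström. *Interpolation Spaces.* Springer, 1976.
12. J. Moser. A rapidly convergent iteration method and non-linear partial differential equations, I. *Ann. Scuola Norm. Sup. Pisa* 20 (1966).
13. Y. Yomdin. Volume growth and entropy. *Israel J. Math.* 57 (1987).
14. E. Grenier. On the nonlinear instability of Euler and Prandtl equations. *Comm. Pure Appl. Math.* 53 (2000).
15. G. V. Smirnov. Lyapunov exponents and transversality conditions for an infinite horizon optimal control problem. IIASA Working Paper WP-90-036, 1990.
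16. W. A. Coppel. *Dichotomies in Stability Theory.* Lecture Notes in Math. 629, Springer, 1978.
17. S. Campanato. Proprietà di una famiglia di spazi funzionali. *Ann. Scuola Norm. Sup. Pisa* 18 (1964).
18. M. S. Santos. Smoothness of the policy function in discrete time economic models. *Econometrica* 59 (1991).
19. A. Araujo. The once but not twice differentiability of the policy function. *Econometrica* 59 (1991).
20. M. W. Hirsch, C. C. Pugh, M. Shub. *Invariant Manifolds.* Lecture Notes in Math. 583, Springer, 1977.
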